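# Bayesian interpretation of SGD under a scalar moment condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) is usually regarded as a posterior sampler only when the whole covariance matrix of its gradient noise has been standardized. We show that in high dimension a condition on the norm of the noise suffices, provided that the noise is in generic position relative to the loss. The noise may be anisotropic, degenerate, skewed and state dependent, and the loss may be nonconvex. Under a log-Sobolev inequality, the stationary distribution of the associated Itô process reproduces any fixed $D$-dimensional Lipschitz statistic of the Gibbs posterior with total squared error $O(\log D)$, and $O(1)$ for uniformly elliptic noise. Its squared Wasserstein distance from the posterior can nevertheless be of order $D$. The same method applies to plain minibatch SGD for whitened exponential families, where the data supply the genericity. There $N\gg D\log N$ observations suffice, whereas Wasserstein closeness requires $N\gg D^2$.

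## 1 Introduction

Constant-stepsize SGD is attractive as a Bayesian sampler because its randomness comes for free. Mandt et al. (2017) justified this view for quadratic losses and Gaussian gradient noise. Yokoi and Sato (2019) sought to remove both restrictions through their skewed Euler–Maruyama (EM) scheme. They stated that, for a general loss and unequal noise variances, SGD settles into a Gibbs distribution at a single averaged temperature.

This paper determines in what sense such a statement holds. As an identity it fails for every loss once the noise is anisotropic. As a law of high dimension it holds in great generality, with the arithmetic mean of the variances in place of their harmonic mean.

The mechanism is a count of information. The orientation of the noise has about $D^2/2$ degrees of freedom, while the current iterate carries only about $D$ nats about it. Conditionally on the iterate, the noise is therefore almost isotropic. The stationary distribution, averaged over orientations, depends only on this conditional law.

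**Table 1: Interpretations of the Itô process of SGD**

| | Loss | Noise covariance | Conclusion |
|---|---|---|---|
| Mandt et al. (2017) | Quadratic | Constant | Gaussian |
| Yokoi and Sato (2019) | General | Constant, diagonal | Tempered Gibbs (see Theorem 1) |
| Synchronous coupling | Strongly convex | Bounded | Squared error $O(D)$ |
| This paper | Log-Sobolev | Bounded, generic, trace $D$ | Squared error $O(1)$ or $O(\log D)$ in fixed statistics |

The results are arranged as follows.

- Section 2 characterizes when the Gibbs formula is exact.
- Section 3 proves the high-dimensional law for the Itô process, the skewed EM scheme and stochastic gradient Langevin dynamics (SGLD).
- Section 4 proves a counterpart for actual minibatch noise, with no rotation and no injected noise.

## 2 Stationary distribution of SGD

This section fixes the dynamics and examines the exact formula.

We write $\gamma=\mathcal N(0,I)$, $\|X\|=(\mathbb E|X|^2)^{1/2}$ and $pF=\int F\,dp$. The Frobenius norm is $\|\cdot\|_F$, and the relative Fisher information is $\mathcal I(q|\pi)=\int|\nabla\log(q/\pi)|^2dq$. The symbol $\lesssim$ hides a universal constant unless stated otherwise.

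**Assumption 1.** The loss $L\in C^2(\mathbb R^D)$ satisfies $-MI\preceq\nabla^2L\preceq MI$, and $\pi\propto e^{-L}$ is a probability density.

For $0<\epsilon\le1/M$, consider
$$\theta_{k+1}=\theta_k+\epsilon\big(-\nabla L(\theta_k)+m(\theta_k)\big)+\sqrt{2\epsilon}\,\xi_k. \tag{1}$$
Given the past, the law of $\xi_k$ depends only on $\theta_k$, and it has mean zero and covariance $C(\theta_k)$. This is SGD with gradient noise $m+\sqrt{2/\epsilon}\,\xi$. The associated Itô process is
$$d\theta_t=\big(-\nabla L(\theta_t)+m(\theta_t)\big)dt+\sqrt2\,C(\theta_t)^{1/2}dw_t. \tag{2}$$
We refer to (2) as the case $\epsilon=0$. A distribution $p$ is stationary for (2) if
$$\int\big[\operatorname{Tr}(C\nabla^2\varphi)+\langle m-\nabla L,\nabla\varphi\rangle\big]dp=0\qquad(\varphi\in C_c^2). \tag{3}$$

When $m=0$ and the $\xi_k$ are i.i.d. with law $\mu$, (1) is the skewed unadjusted Langevin algorithm (ULA). For strongly convex $L$ it contracts in $W_2$, and we denote its stationary distribution by $\pi_\epsilon^\mu$. Put $\pi_\epsilon=\pi_\epsilon^\gamma$ and $\pi_0=\pi$.

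### 2.1 Review: tempered Gibbs formula

For constant $m$ and constant diagonal $C$, Theorem 3 of Yokoi and Sato (2019) gives the stationary distribution of (2) as
$$p(\theta)\propto\exp\big(-\beta L(\theta)+\langle a,\theta\rangle\big), \tag{4}$$
with $\beta=\operatorname{Tr}(C^{-1})/D$ and $a=C^{-1}m/D$.

### 2.2 Proposal: exact criterion

**Theorem 1.** Suppose Assumption 1, and let $C$ and $m$ be constant. A probability density of the form (4), with any $\beta$ and $a$, is stationary for (2) if and only if $\beta C=I$ and $a=\beta m$.

*Proof.* See Appendix A.

The formula is thus correct for $D=1$, where it was tested. For anisotropic noise, no choice of loss, temperature or tilt makes it exact.

## 3 Bayesian interpretation of SGD with generic noise

This section shows that the Gibbs distribution reappears in high dimension.

### 3.1 Review: matrix moment condition

Let $L$ be $\alpha$-strongly convex and $m=0$. Driving (2) and the Langevin dynamics by the same Wiener process gives the standard bound
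$$\alpha W_2^2(p,\pi)\le\int\|C^{1/2}-I\|_F^2\,dp. \tag{5}$$
The right side is of order $D$ when the anisotropy is of order one. Equality holds for $L=\alpha|\theta|^2/2$ and constant $C$.

### 3.2 Proposal: scalar moment condition

We take an arbitrary noise mechanism and place it in an orientation $O\in\mathrm O(D)$. The orientation is chosen once and stays fixed throughout the run.

**Assumption 2.** Let $Q(\cdot|y)$, $y\in\mathbb R^D$, be centered laws with covariances $C^\circ(y)\preceq\sigma^2I$ and
$$W_2\big(Q(\cdot|y),Q(\cdot|y')\big)\le\ell|y-y'|.$$
Fix $0\le T\le\min(1,\sigma^2)$. In orientation $O$, the noise at $\theta$ is
$$\xi=O\xi^\circ+\sqrt{1-T}\,\zeta,\qquad \xi^\circ\sim Q(\cdot|O^\top\theta),$$
with $\zeta\sim\gamma$ independent. The bias may depend on $O$ and satisfies $|m|\le b$. For each $O$, a stationary distribution $p_O$ is given, measurably in $O$, with $\int|\theta|^2dp_O\le s^2D$.

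The case $T=1$ is SGD without injected noise. We assume neither a third moment nor uniqueness of $p_O$. The parameters $\ell$ and $s$ will enter only through a logarithm.

The scalar moment condition asks that
$$v(y)^2=\int\big(|\xi^\circ|-\sqrt{TD}\big)^2Q(d\xi^\circ|y)$$
be bounded. For $\epsilon=0$ only the covariance matters, so $Q$ may be taken Gaussian. Then $\operatorname{Tr}C^\circ(y)=TD$ implies $v(y)^2\le2\sigma^2$.

**Theorem 2.** Suppose Assumptions 1 and 2, $D\ge4$ and $0\le\epsilon\le1/M$. Let $\nu$ be any distribution on $\mathrm O(D)$, and set
$$K=\mathrm{KL}(\nu|\mathrm{Haar}),\qquad p_\nu=\int p_O\,\nu(dO),\qquad v^2=\iint v(O^\top\theta)^2\,p_O(d\theta)\,\nu(dO).$$
For $0<\alpha\le M$, put $\kappa=M/\alpha$ and
$$\Lambda=\log\Big(2+\frac{Ds^2(\kappa M+\ell^2)}{\sigma^2}\Big),\qquad \mathcal E=v^2+\frac{b^2}{\alpha}+\sigma^2\Big(\Lambda+\frac KD\Big).$$

(i) For every loss, there is a distribution $q$ such that
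$$MW_2^2(p_\nu,q)+M^{-1}\mathcal I(q|\pi)\lesssim\mathcal E+M\epsilon D.$$

(ii) If $\pi$ satisfies the log-Sobolev inequality $\mathrm{KL}(\cdot|\pi)\le\mathcal I(\cdot|\pi)/(2\alpha)$, then
$$\alpha W_2^2(p_\nu,\pi)\lesssim\kappa(\mathcal E+M\epsilon D).$$

(iii) If $L$ is $\alpha$-strongly convex, then
$$\alpha W_2^2(p_\nu,\pi_\epsilon)\lesssim\mathcal E.$$

(iv) Let $\epsilon=b=0$, and suppose the covariance of $\xi$ is at least $\sigma_0^2I$ everywhere. Then $Q$ need only be measurable, and (i)–(iii) hold with the dimension-free value
$$\Lambda=\log\big(2+Ms^2(1+\sigma^2)/\sigma_0^4\big).$$

*Proof.* See Appendix B.

The term $M\epsilon D$ is the usual discretization error of ULA. Part (iii) says that, at every admissible stepsize, SGD behaves like ULA with exact gradients and Gaussian noise. Part (i) needs no mixing assumption. It gives local equilibrium in the sense of Balasubramanian et al. (2022), and does not determine the weights of well-separated modes.

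Because $\nu$ is arbitrary, the theorem also applies to a single orientation.

**Corollary 1.** In the setting of (ii) or (iii), let $\pi_*$ be $\pi$ or $\pi_\epsilon$, respectively. Let $r$ be the resulting bound on $W_2(p_\nu,\pi_*)$ for $K=3D$ and $v=\sup_yv(y)$. For every fixed 1-Lipschitz $F:\mathbb R^D\to\mathbb R^D$,
$$\mathrm{Haar}\big\{O:\ |p_OF-\pi_*F|>2r\big\}\le e^{-D}.$$

*Proof.* Take a $1/2$-net of the unit sphere with at most $5^D$ points. For $u$ in the net, let $A_u=\{O:\langle u,p_OF-\pi_*F\rangle>r\}$. If $\mathrm{Haar}(A_u)\ge e^{-3D}$, then $\nu=\mathrm{Haar}(\cdot|A_u)$ contradicts Theorem 2. The event in question lies in $\bigcup_uA_u$, and $5^De^{-3D}\le e^{-D}$. ∎

For example, take $F(\theta)=(f_1(\theta^1),\dots,f_D(\theta^D))$ with 1-Lipschitz $f_i$. The $D$ marginal expectations then have mean squared error at most $4r^2/D$.

Now return to the constant covariance of Section 2.1, with $m=0$. Dividing $L$ and $C$ by $\operatorname{Tr}C/D$ only rescales time. The inverse temperature selected by SGD is therefore
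$$\beta=\frac{D}{\operatorname{Tr}C}.$$

Equivalently, one may keep the noise diagonal and let the loss have a rotation-invariant law, as in a generalized linear model with isotropic Gaussian features and prior. The statistics are then fixed in the frame of the loss.

### 3.3 Scalar adaptive diffusion for SGLD

Let the gradient noise of SGLD be unbiased and generically oriented, with covariance at most $\lambda I$. Suppose its norm is within $\sqrt\lambda$ of $\sqrt{tD}$ in $L^2$, where $t\le\lambda$ and $\epsilon t\le2$. Inject Gaussian noise with its variance reduced by the single factor $1-\epsilon t/2$.

This is Assumption 2 with $\sigma^2=\epsilon\lambda/2$, $T=\epsilon t/2$ and $v\le\sigma$. For a strongly convex loss,
$$\alpha W_2^2(p_{\mathrm{Haar}},\pi_\epsilon)\lesssim\epsilon\lambda\Lambda.$$
After a scalar correction, the error due to gradient noise vanishes with the stepsize and contains no power of $D$.

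### 3.4 Example

Let $L=|\theta|^2/2$, $\epsilon=b=0$ and $T=1$. Let $C^\circ$ be constant, with half of its eigenvalues equal to $1/2$ and half equal to $3/2$. Then $p_O=\mathcal N(0,OC^\circ O^\top)$.

1. Every $p_O$ is at squared distance of order at least $D$ from every distribution (4). Hence the statistic in Corollary 1 cannot be allowed to depend on $O$.
2. The standard deviation of $|\theta|$ tends to $\sqrt{5/8}$ under $p_{\mathrm{Haar}}$ and to $\sqrt{1/2}$ under $\pi$. Thus $W_2(p_{\mathrm{Haar}},\pi)$ does not tend to zero, and the order $O(1)$ in (iv) is optimal.
3. The formula of Section 2.1 predicts $\mathcal N(0,\frac34I)$, which is at squared distance of order $D$ from $p_{\mathrm{Haar}}$.

## 4 Bayesian interpretation of minibatch SGD

This section replaces the random orientation by the randomness of the data.

### 4.1 Review: minibatch noise in exponential families

An exponential family with sufficient statistics $Z=(z_1,\dots,z_N)$ has posterior
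$$\pi_Z\propto e^{-L_Z},\qquad L_Z(\theta)=U(\theta)-N\langle\bar z,\theta\rangle,$$
where $U$ contains the log-partition function and the prior. Given independent uniform subsets $S_k$ of size $B\le N/2$, SGD is
$$\theta_{k+1}=\theta_k-\epsilon\Big(\nabla U(\theta_k)-\frac NB\sum_{i\in S_k}z_i\Big),\qquad \epsilon=\frac{2B}{N(N-B)}. \tag{6}$$
This is the stepsize of Mandt et al. (2017), adjusted for sampling without replacement. It puts (6) in the form (1) with
$$\xi=\sum_{i=1}^Nw_iz_i,\qquad w_i=\frac{\mathbf 1\{i\in S\}-B/N}{\sqrt{B(1-B/N)}}. \tag{7}$$
The covariance $C_Z$ of $\xi$ is the sample covariance of the data. It does not depend on $\theta$, as in the noise assumption of Yokoi and Sato (2019).

### 4.2 Proposal: posterior expectations from nearly linear sample size

**Assumption 3.** The $z_i$ are i.i.d. with identity covariance. Their law $\mu_0$ satisfies the transport inequality $W_2^2(\cdot,\mu_0)\le2c\,\mathrm{KL}(\cdot|\mu_0)$. Moreover, $\alpha_0NI\preceq\nabla^2U\preceq M_0NI$ with $\alpha_0>0$.

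The transport inequality follows from a log-Sobolev inequality. The model may be misspecified. No third derivative of $U$ is controlled, so the posterior need not be close to a Gaussian.

**Theorem 3.** Suppose Assumption 3 and $\epsilon M_0N\le1$. Let $p_Z$ be the stationary distribution of (6). For every fixed 1-Lipschitz $F:\mathbb R^D\to\mathbb R^D$,
$$\sqrt N\;\mathbb E_Z\,|p_ZF-\pi_ZF|\le C(c,\alpha_0,M_0)\sqrt{\frac{D(B+\log N)}{N}}.$$

*Proof.* See Appendix D.

The posterior standard deviation in one direction is of order $N^{-1/2}$. For bounded batch size and $N\gg D\log N$, the error of the entire vector is negligible on that scale.

The proof also needs a bound for skewed ULA that is linear in $D$. A Stein kernel of a centered law $\mu$ is a matrix field $\tau$ with $\mathbb E\langle\xi,f(\xi)\rangle=\mathbb E\langle\tau(\xi),\nabla f(\xi)\rangle_F$ for $\xi\sim\mu$ and all smooth Lipschitz $f$.

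**Lemma 1.** Suppose Assumption 1, with $L$ $\alpha$-strongly convex and $0<\epsilon\le1/M$. Let $\mu$ be centered, with identity covariance and a Stein kernel satisfying $\mathbb E\|\tau-I\|_F^2\le\mathcal S^2$. Then
$$W_2^2(\pi_\epsilon^\mu,\pi_\epsilon)\lesssim\kappa^2\epsilon\,\mathcal S^2\log\frac2{\epsilon M}.$$

*Proof.* See Appendix C.

### 4.3 Example

Take Gaussian data, $U=N|\theta|^2/2$ and $B=1$. Then $\pi_Z=\mathcal N(\bar z,I/N)$, while $p_Z$ has mean $\bar z$ and covariance $C_Z/(N(1-\epsilon N/2))$. Comparing covariances shows that $NW_2^2(p_Z,\pi_Z)$ is typically at least of order $D^2/N$ for $1\ll D\le N$.

In the range $\sqrt N\ll D\ll N/\log N$, SGD is therefore far from the posterior, yet it computes each prescribed vector of Lipschitz posterior expectations accurately. No bound on $W_2(p_Z,\pi_Z)$ can yield Theorem 3.

### 4.4 Related work

Chaudhari and Soatto (2018) argued that anisotropic noise moves SGD away from the Gibbs distribution. Negrea et al. (2022) established Gaussian limits for SGD in fixed dimension. Cheng et al. (2020) and Bonis (2022) bound the distance between non-Gaussian chains and diffusions with matching covariance. Das et al. (2023) absorb gradient noise into injected noise, and they and Ye et al. (2026) analyze matrix corrections of SGLD. Chen et al. (2026) obtain dimension-free bounds on the discretization bias of projections of ULA. To our knowledge, no earlier result gives a dimension-free bound for a general loss under uncorrected anisotropy of order one.

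Our proofs combine several known ideas:

- conditioning the coefficients on the state (Gyöngy, 1986);
- decoupling by mutual information (Xu and Raginsky, 2017);
- controlling transport distances by diffusion matrices or Stein kernels (Ledoux et al., 2015; Fathi and Mikulincer, 2022).

The phenomenon resembles the Gaussianity of typical projections (Diaconis and Freedman, 1984) and canonical typicality (Popescu et al., 2006). Here, however, the random object acts through a nonlinear dynamics for infinite time.

## 5 Conclusion

With constant anisotropic noise, the Itô process of SGD never has a stationary distribution of the Gibbs form (4). In generic position it nevertheless reproduces Gibbs expectations, at the temperature given by the mean noise variance, with an error of optimal order. The same mechanism makes minibatch SGD Bayesian for whitened exponential families at nearly linear sample size. Noise that is systematically aligned with the Hessian lies outside these results.

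## A Proof of Theorem 1

Integrability forces $\beta\ne0$, and (4) gives $p\nabla L=(ap-\nabla p)/\beta$. Hence (3) is equivalent to the constant-coefficient equation
$$\operatorname{Tr}\big((C-I/\beta)\nabla^2p\big)+\langle a/\beta-m,\nabla p\rangle=0.$$
This holds if both coefficients vanish. Conversely, taking Fourier transforms gives
$$\big[-k^\top(C-I/\beta)k+\mathrm i\langle a/\beta-m,k\rangle\big]\,\widehat p(k)=0.$$
Since $\widehat p$ is continuous and $\widehat p(0)=1$, the polynomial in brackets vanishes near the origin. Its coefficients are therefore zero. ∎

## B Proof of Theorem 2

The first two lemmas use a general setting, needed again in Appendix D. A random element $\omega\sim\nu$ determines the noise law and a bias with $|m|\le b$. Given $\omega$, let $\theta\sim p_\omega$ be stationary, and let $\xi$ be the noise at $\theta$. Assume $\|\theta\|,\|\xi\|<\infty$.

For $\eta\ge0$ and an independent $G\sim\gamma$, define
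$$x=\theta+\sqrt\eta\,G,\qquad \tilde b=b+M\sqrt{\eta D},\qquad \Delta_\mu^2=\mathbb E\,W_2^2\big(\mathrm{law}(\xi|x),\mu\big).$$
Conditional optimal couplings are always chosen measurably.

**Lemma 2.** Statements (i)–(iii) of Theorem 2 hold for $\mathrm{law}(\theta)$, with $\mathcal E$ replaced by $\Delta_\gamma^2+\tilde b^2/\alpha$. For $\epsilon>0$, (iii) also holds with $\pi^\mu_\epsilon$ and $\Delta_\mu$, for any centered $\mu$ with finite second moment.

*Proof.* Let $\rho=\mathrm{law}(x)$. Since $W_2(\rho,\mathrm{law}(\theta))\le\tilde b/M$, it suffices to treat $\rho$. Set $f=m(\theta)+\nabla L(x)-\nabla L(\theta)$, so that $\|f\|\le\tilde b$.

*Step 1: positive stepsize.* By stationarity,
$$x'=x+\epsilon(-\nabla L(x)+f)+\sqrt{2\epsilon}\,\xi$$
has law $\rho$. Let $\mathsf U$ be the kernel of skewed ULA with noise $\mu$, and let $\lambda$ be the Lipschitz constant of $\mathrm{id}-\epsilon\nabla L$.

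Couple $x$ optimally with $\hat x\sim q$. Given $x$, and independently of $\hat x$, couple $\xi$ optimally with $\hat\xi\sim\mu$. Then $\hat\xi$ is independent of $\hat x$, and $\mathbb E[\xi-\hat\xi\,|\,x,\hat x]=0$. Consequently
$$W_2(\rho,q\mathsf U)\le\epsilon\tilde b+\big(\lambda^2W_2^2(\rho,q)+2\epsilon\Delta_\mu^2\big)^{1/2}. \tag{8}$$

Under strong convexity, $\lambda\le1-\epsilon\alpha$. Take $q=\pi_\epsilon^\mu$ and write $W=W_2(\rho,q)$. Either $W\le\epsilon\tilde b$, or (8) gives $\alpha W^2\le2\tilde bW+2\Delta_\mu^2$. This proves (iii) for $\epsilon>0$.

In general $\lambda\le1+\epsilon M$. Take $\mu=\gamma$, $n=\lfloor1/(\epsilon M)\rfloor$ and $h=n\epsilon\in[1/(2M),1/M]$. Induction in (8) gives
$$W_2(\rho,\rho\mathsf U^n)\le e\big(h\tilde b+\sqrt{2h}\,\Delta_\gamma\big).$$
Let $g=\|\nabla L(x)\|$. The identity $\mathbb EL(x')=\mathbb EL(x)$, the Hessian upper bound and $\epsilon M\le1$ imply
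$$g^2\le\tilde b^2+2M\|\xi\|^2\le\tilde b^2+2M(\sqrt D+\Delta_\gamma)^2.$$

Let $Y_t$ be the Langevin dynamics started from $\rho$, with law $\rho_t$. Gronwall's inequality gives $\|\nabla L(Y_t)\|\le e(g+\sqrt{2MD})$ for $t\le h$. Its increments over time at most $\epsilon$ therefore have norm $\lesssim\epsilon g+\sqrt{\epsilon D}$. Drive ULA by the same Wiener process and apply Gronwall's inequality again. This gives $W_2(\rho\mathsf U^n,\rho_h)\lesssim\epsilon g+\sqrt{\epsilon D}$. Altogether,
$$MW_2^2(\rho,\rho_h)\lesssim\Delta_\gamma^2+\tilde b^2/M+M\epsilon D. \tag{9}$$

*Step 2: the Itô process.* Put $A(x)=\mathbb E[\xi\xi^\top|x]$ and $\bar f(x)=\mathbb E[f|x]$. The triangle inequality in $L^2$, applied to each coordinate in an eigenbasis of $A(x)$, gives
$$\mathbb E\|A(x)^{1/2}-I\|_F^2\le\Delta_\gamma^2.$$
Apply (3) to $\varphi(\cdot+\sqrt\eta G)$ and average over $\omega$ and $G$. This shows that $\rho$ satisfies (3) with covariance $A$ and bias $\bar f$.

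We use the superposition principle (Trevisan, 2016, Theorem 2.5): a narrowly continuous probability solution of a Fokker–Planck equation, whose coefficients are integrable against it, is the family of marginals of a solution of the martingale problem. Thus, on any finite interval, there is a process $X_t\sim\rho$ with
$$dX_t=(-\nabla L+\bar f)(X_t)\,dt+\sqrt2\,A(X_t)^{1/2}dw_t.$$
Let $Y_t$ be the Langevin dynamics with the same $w$ and $Y_0=X_0$. The function $u(t)=\|X_t-Y_t\|^2$ satisfies
$$u'\le2Mu+2\tilde b\sqrt u+2\Delta_\gamma^2,$$
which gives (9) with $h=1/M$ and $\epsilon=0$. Under strong convexity, $2Mu$ is replaced by $-2\alpha u$, and letting $t\to\infty$ proves (iii).

*Step 3: from approximate invariance to Fisher information.* Write $\mathcal F=\mathrm{KL}(\cdot|\pi)$ and $\mathcal I_t=\mathcal I(\rho_t|\pi)$. The curve $\rho_t$ is the Wasserstein gradient flow of the $(-M)$-convex functional $\mathcal F$. By Ambrosio et al. (2008, Chapter 11), for almost every $t\in(0,h)$,
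$$\tfrac12\tfrac d{dt}W_2^2(\rho_t,\rho_h)\le\mathcal F(\rho_h)-\mathcal F(\rho_t)+\tfrac M2W_2^2(\rho_t,\rho_h),$$
$$\mathcal F(\rho_t)-\mathcal F(\rho_h)=\int_t^h\mathcal I_u\,du,\qquad W_2(\rho_t,\rho_h)\le\int_t^h\sqrt{\mathcal I_u}\,du.$$
Multiply the first inequality by $e^{-Mt}$ and integrate. With $W=W_2(\rho,\rho_h)$, this gives
$$\int_0^hu\,\mathcal I_u\,du\le eW^2/2.$$
Hence some $t\in[h/2,h]$ satisfies $\mathcal I_t\le2eW^2/h^2$ and $W_2(\rho_t,\rho_h)\le2W$. Taking $q=\rho_t$ and using (9) proves (i).

The log-Sobolev inequality implies $W_2^2(q,\pi)\le2\,\mathrm{KL}(q|\pi)/\alpha\le\mathcal I(q|\pi)/\alpha^2$ (Otto and Villani, 2000). This proves (ii). ∎

We next bound the information carried by $x$. For a reference law $P$ of $\omega$, define
$$\mathcal K=\inf_{r>0}\mathrm{KL}\big(\mathrm{law}(\omega,x)\,\big|\,P\otimes\mathcal N(0,r^2I)\big).$$

**Lemma 3.** If $\|\theta\|^2\le s^2D$ and $\eta>0$, then
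$$\mathcal K\le\mathrm{KL}(\nu|P)+\frac D2\log\Big(1+\frac{s^2}\eta\Big).$$
In the setting of Theorem 2(iv), with $\eta=0$,
$$\mathcal K\le\mathrm{KL}(\nu|P)+\frac D2\log\frac{5Ms^2(1+\sigma^2)}{\sigma_0^4}.$$

*Proof.* Let $\mathsf h$ denote differential entropy. If $\|x\|^2\le r^2D$, the chain rule gives
$$\mathcal K\le\mathrm{KL}(\nu|P)+\mathsf h(\mathcal N(0,r^2I))-\mathsf h(x|\omega). \tag{10}$$
The first claim follows from $\mathsf h(x|\omega)\ge\mathsf h(\sqrt\eta G)$, with $r^2=s^2+\eta$.

For the second claim we use a transport argument of the kind found in Serre (2018). Fix $p=p_O$. Since $p$ has a finite second moment, a cutoff extends (3) to $C^2$ functions with bounded Hessian. Taking $\varphi=L$ gives
$$\int|\nabla L|^2dp\le g^2:=MD(1+\sigma^2).$$
For smooth convex $\sqrt D$-Lipschitz $\varphi$ with bounded Hessian, (3) then gives
$$\sigma_0^2\int\operatorname{Tr}\nabla^2\varphi\,dp\le g\sqrt D. \tag{11}$$
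By translating $\varphi$, (11) also holds for $p_t=p*\mathcal N(0,tI)$.

Let $\nabla\varphi$ be the Brenier map from $p_t$ to the uniform law on $[-1,1]^D$. Its potential can be taken convex and $\sqrt D$-Lipschitz. Mollification and Fatou's lemma give (11) for its Alexandrov Hessian. The Monge–Ampère equation $p_t=2^{-D}\det\nabla^2\varphi$ holds $p_t$-almost everywhere (McCann, 1997). The arithmetic–geometric mean inequality and Jensen's inequality now give
$$-\mathsf h(p_t)\le D\log\frac{g}{2\sigma_0^2\sqrt D}.$$
Relative entropy with respect to a Gaussian is lower semicontinuous, so the same bound holds for $p$. Substitute it into (10) with $r=s$. ∎

The last lemma converts this information bound into isotropy.

**Lemma 4.** Under Assumption 2, with $D\ge4$, $\omega=O$ and $P=\mathrm{Haar}$,
$$\Delta_\gamma\le v+\sqrt{2T}+2\ell\sqrt{\eta D}+\sigma\big(2+4\sqrt{\mathcal K/D}\big).$$
If $\eta=0$, the Lipschitz condition on $Q$ is not needed.

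*Proof.* We may assume $\mathcal K<\infty$. Let $y=O^\top x$. Given $(O,\theta,G)$, couple $\xi^\circ$ with $\xi^1\sim Q(\cdot|y)$ so that $\|\xi^\circ-\xi^1\|\le\ell\sqrt{\eta D}$. For $\eta=0$, take $\xi^1=\xi^\circ$. Given $(x,y)$, the vector $\xi^1$ is independent of $O$.

The pair $(x,y)$ determines $O$ in one direction, so we first randomize that direction. Let $u$ be an independent uniform unit vector, let $H$ be the reflection exchanging $x/|x|$ and $u$, and put $O^*=HO$. Then $\|O^*-O\|_F\le2$.

Suppose for a moment that $(O,x)$ has the reference law $\mathrm{Haar}\otimes\mathcal N(0,r^2I)$. Given $(x,y)$, the matrix $O$ is uniform on $\{O:Oy=x\}$. Given $u$ as well, $O^*$ is uniform on $\{O:Oy=|y|u\}$. Hence $O^*$ is Haar distributed given $(x,y)$. For the actual law, data processing and the chain rule therefore give
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(O^*|x,y)\,\big|\,\mathrm{Haar}\big)\le\mathcal K.$$

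The uniform law on each component of $\mathrm O(D)$ satisfies $W_2^2\le8\,\mathrm{KL}/(D-2)$ in the Frobenius metric. This follows from its log-Sobolev inequality (Meckes, 2019, Theorem 5.16) and Otto and Villani (2000). Apply it conditionally on $(x,y,\det O^*)$. We obtain a matrix $O'$, conditionally uniform on that component, with
$$\mathbb E\|O^*-O'\|_F^2\le16\,\mathcal K/D.$$
Construct $O'$ so that $\xi^1$ is independent of $(O,O')$ given $(x,y)$. Since $C^\circ(y)\preceq\sigma^2I$,
$$\|(O-O')\xi^1\|\le\sigma\big(2+4\sqrt{\mathcal K/D}\big).$$

Finally, $O'\xi^1=|\xi^1|u'$, where $u'$ is a uniform unit vector independent of $(x,y,\xi^1)$. Let $\chi$ be an independent chi variable with $D$ degrees of freedom, so that $\|\chi-\sqrt D\|^2\le2$. The vector
$$\hat\xi=\sqrt T\,\chi u'+\sqrt{1-T}\,\zeta$$
has law $\gamma$ and is independent of $x$. Moreover,
$$\big\|\,|\xi^1|-\sqrt T\chi\,\big\|\le\ell\sqrt{\eta D}+v+\sqrt{2T}.$$
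The claim follows from $\Delta_\gamma\le\|\xi-\hat\xi\|$. ∎

To finish, take $\eta=\sigma^2/(D(\kappa M+\ell^2))$. Lemmas 3 and 4 give $\Delta_\gamma^2+\tilde b^2/\alpha\lesssim\mathcal E$, and Lemma 2 proves (i)–(iii). For (iv), take $\eta=0$ and use the second bound of Lemma 3. ∎

## C Proof of Lemma 1

We couple whole noise sequences, moving high frequencies in preference to low ones. The interpolation is a weighted form of that of Ledoux et al. (2015).

Fix $n\ge1/(\epsilon M)$, and let $\xi_k\sim\mu$ be i.i.d. for $k\in\mathbb Z/n\mathbb Z$. Let $\Phi$ be the real orthogonal Fourier matrix, with rows ordered by increasing frequency $\phi_i\in[0,\pi]$. Its entries satisfy $\Phi_{ik}^2\le2/n$. Define
$$X_i=\sum_k\Phi_{ik}\xi_k,\qquad R_{ij}=\sum_k\Phi_{ik}\Phi_{jk}\big(\tau(\xi_k)-I\big).$$
Since $\mathbb E\tau=I$, independence gives $\mathbb E\|R_{ij}\|_F^2\le2\mathcal S^2/n$.

Let $G_1,\dots,G_n\sim\gamma$ be independent, and set $X^t=tX+\sqrt{1-t^2}\,G$. For a test function $\varphi$, the Stein identity and Gaussian integration by parts give
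$$\frac d{dt}\mathbb E\varphi(X^t)=t\sum_{i,j}\mathbb E\langle R_{ij},\nabla_j\nabla_i\varphi(X^t)\rangle_F=\frac t{\sqrt{1-t^2}}\sum_i\mathbb E\langle V_i,\nabla_i\varphi(X^t)\rangle.$$
In the last step we integrated by parts in the smaller index of each pair. Thus
$$V_i=R_{ii}G_i+\sum_{j<i}(R_{ij}+R_{ji}^\top)G_j,\qquad \|V_i\|^2\le8i\mathcal S^2/n.$$

The law of $X^t$ therefore solves a continuity equation with velocity $t(1-t^2)^{-1/2}\mathbb E[V|X^t]$. Its Wasserstein length is at most the time integral of the $L^2$ norm of the velocity (Ambrosio et al., 2008, Theorem 8.3.1). Apply this in the norm $(\sum_i\lambda_i|x_i|^2)^{1/2}$, for given weights $\lambda_i>0$. We obtain i.i.d. $\zeta_k\sim\gamma$ with
$$\sum_i\lambda_i\|(\Phi(\xi-\zeta))_i\|^2\le\frac{8\mathcal S^2}n\sum_ii\lambda_i. \tag{12}$$

Let $e_k$ be the periodic solution of
$$e_{k+1}=(1-\epsilon M)e_k+\sqrt{2\epsilon}\,(\xi_k-\zeta_k).$$
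By Parseval's identity, $\sum_k\|e_k\|^2$ is the left side of (12) for the weights
$$\lambda_i=\frac{2\epsilon}{|\exp(\mathrm i\phi_i)-1+\epsilon M|^2}\lesssim\frac{\epsilon}{(\epsilon M)^2+(i/n)^2}.$$
Use these weights, and apply an independent uniform cyclic shift to both sequences. Then $\|e_k\|\le r$ for every $k$, with $r^2\lesssim\epsilon\mathcal S^2\log(2/(\epsilon M))$.

Run skewed ULA $a_k$ and ULA $a_k'$ from the origin with these noises, and put $d_k=a_k-a_k'-e_k$. For matrices $\alpha I\preceq H_k\preceq MI$,
$$d_{k+1}=(I-\epsilon H_k)d_k+\epsilon(MI-H_k)e_k.$$
Since $\|d_0\|\le r$, induction gives $\|d_k\|\le\kappa r$. Hence $\|a_n-a_n'\|\le2\kappa r$. Letting $n\to\infty$ completes the proof. ∎

## D Proof of Theorem 3

In this appendix, constants may depend on $c$, $\alpha_0$ and $M_0$. Set $\alpha=\alpha_0N$, $M=M_0N$, $\omega=Z$ and $P=\mu_0^{\otimes N}$. The weights (7) satisfy
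$$\sum_iw_i=0,\qquad\sum_iw_i^2=1,\qquad\sum_iw_i^4\le\frac1B,\qquad\mathbb E\,ww^\top\preceq\frac{I}{N-1}.$$
Let $\mu$ be the law of $\sum_iw_iz_i$ under $P$. It is the same for every batch, is centered, and has identity covariance.

*Step 1: freezing the loss.* Round $\bar z$ to the nearest point $\hat z$ of $N^{-1}\mathbb Z^D$, and put $\hat L=U-N\langle\hat z,\cdot\rangle$. Then (6) is (1) for the loss $\hat L$, with a bias of norm at most $b=\sqrt D/2$. Let $\hat\pi$, $\hat\pi_\epsilon$ and $\hat\pi_\epsilon^\mu$ be the distributions associated with $\hat L$.

From a fixed $1/2$-net of the unit sphere of size at most $5^D$, choose $u=u(Z)$ such that
$$|p_ZF-\hat\pi_\epsilon^\mu F|\le2\langle u,p_ZF-\hat\pi_\epsilon^\mu F\rangle.$$
Define the discrete label $J=(\hat z,u)$, and let $\nu_j=P(\cdot|J=j)$. Conditioning on $J$ gives
$$\mathbb E|p_ZF-\hat\pi_\epsilon^\mu F|\le2\,\mathbb E\,W_2(p_{\nu_J},\hat\pi_\epsilon^\mu). \tag{13}$$
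Each coordinate of $N\hat z$ is integer-valued with variance $O(N)$, and so has entropy $O(\log N)$. The average $\mathbb E\,\mathrm{KL}(\nu_J|P)$ equals the entropy of $J$, and is therefore $O(D\log N)$.

*Step 2: replacing recycled noise by fresh noise.* Let $\theta_Z$ and $\hat\theta$ minimize $L_Z$ and $\hat L$. Contraction and stationarity give
$$\int|\theta-\theta_Z|^2dp_Z\le2\operatorname{Tr}C_Z/\alpha,\qquad|\theta_Z-\hat\theta|\le b/\alpha.$$
Since $\mathbb E\operatorname{Tr}C_Z=D$, we have $\mathbb E|\theta-\hat\theta|^2\lesssim D/N$.

For each label $j$, translate $\hat\theta$ to the origin and use the setting of Appendix B with $\nu=\nu_j$ and $\eta=N^{-2}$. Then $\tilde b^2\lesssim D$. Lemma 3 and Jensen's inequality give $\mathbb E\mathcal K_J\lesssim D\log N$.

Under $\nu_j$, the chain rule gives $\mathbb E\,\mathrm{KL}(\mathrm{law}(Z|x)|P)\le\mathcal K_j$. The transport inequality tensorizes, so there is $Z'\sim P$, independent of $x$, with $\mathbb E\|Z-Z'\|_F^2\le2c\mathcal K_j$. Using the same fresh batch for $Z$ and $Z'$ yields
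$$\Delta_\mu^2\le\mathbb E\Big|\sum_iw_i(z_i-z_i')\Big|^2\le\frac{2c\mathcal K_j}{N-1}.$$
By Lemma 2,
$$\mathbb E\,W_2^2(p_{\nu_J},\hat\pi_\epsilon^\mu)\lesssim\frac{D\log N}{N^2}. \tag{14}$$

*Step 3: from skewed ULA to the posterior.* The transport inequality implies a Poincaré inequality with constant $c$ (Otto and Villani, 2000). A centered law with identity covariance and Poincaré constant $c$ has a Stein kernel $\tau_0$ with $\mathbb E\|\tau_0-I\|_F^2\le(c-1)D$ (Courtade et al., 2019). Hence
$$\tau(\xi)=\mathbb E\Big[\sum_iw_i^2\,\tau_0(z_i-\mathbb Ez_i)\,\Big|\,\xi\Big]$$
is a Stein kernel of $\mu$, with $\mathcal S^2=(c-1)D/B$. Since $2/N^2\le\epsilon\le4B/N^2$, Lemma 1 gives
$$W_2^2(\hat\pi_\epsilon^\mu,\hat\pi_\epsilon)\lesssim\frac{D\log N}{N^2}.$$

The bias of ULA satisfies $W_2^2(\hat\pi_\epsilon,\hat\pi)\lesssim\kappa^2\epsilon D\lesssim BD/N^2$ (Dalalyan and Karagulyan, 2019, Theorem 1). Synchronous coupling gives $W_2(\hat\pi,\pi_Z)\le b/\alpha\lesssim\sqrt D/N$. Combining these three bounds with (13) and (14) proves the theorem. ∎
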